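# The memory of expectation propagation in finite-state dynamic Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference in a finite-state dynamic Bayesian network with positive transitions forgets the distant past. We ask whether expectation propagation does too. It need not: it can converge to a local minimum of the Bethe free energy that remembers the prior forever, and without evidence even the global minimum can do so. However, if the evidence contains independent continuous noise in every sufficient statistic, with a mildly regular density, then the global minimum forgets. This holds for arbitrarily weak noise and arbitrarily strong bounded interactions, and forgetting is exponential at every fixed confidence level. Finally, we consider Gaussian observations of small amplitude $\sigma$, in networks whose projected dynamics is gradient-like and hyperbolic with at least two attractors. Exact inference then remembers for a bounded number of steps, the global minimum for order $\sigma^{-2}$ steps, and the forward-backward iteration for at least $\exp(c\sigma^{-2})$ steps.

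## 1 INTRODUCTION

Inference in long time series usually relies on two shortcuts: the prior is chosen for convenience, and observations far in the future are ignored. For exact inference both are justified by forgetting. If the state space is finite and the transition probabilities are positive, the influence of a time slice decays geometrically with distance (Cappé et al., 2005). A related contraction keeps the errors of a projected filter from accumulating (Boyen and Koller, 1998).

Expectation propagation (Minka, 2001) turns a projected filter into an iterative smoother. Heskes and Zoeter (2002) formulate it for chains, relate its stable fixed points to local minima of a Bethe free energy, and argue from simulations on short chains that these minima are worth searching for. In this article we ask whether the minima inherit forgetting when the chain is long.

The usual tools do not answer this. Locality results for message passing assume contraction (Ihler et al., 2005; Mooij and Kappen, 2007), and quantitative results for most probable paths assume strong log-concavity (Chigansky and Ritov, 2011; Whiteley et al., 2018). Both assumptions rule out multiple minima.

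The closest work comes from another field. Minimizers of randomly forced Lagrangian systems forget exponentially fast almost surely (E et al., 2000; Khanin and Zhang, 2017; Iturriaga et al., 2020). The multidimensional results concern a quadratic coupling on a torus with smooth, identically distributed kicks, and rest on nonuniform hyperbolic theory. The Bethe free energy has a coupling that may be degenerate and derivatives that blow up at the boundary. Our argument needs no dynamics and gives finite-horizon bounds for nonstationary networks. The underlying effect, that weak random fields destroy order in low dimension, is due to Imry and Ma (1975). The general rigorous versions control spatial averages (Aizenman and Wehr, 1990; Dario et al., 2021), whereas we need individual beliefs.

In Section 2 we write the free energy as a cost of paths and show that expectation propagation need not forget. In Section 3 we prove that noisy evidence makes the global minimum forget. Section 4 determines the length of the memory for a class of weakly observed networks. We discuss implications and limitations in Section 5.

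## 2 EXPECTATION PROPAGATION NEED NOT FORGET

### 2.1 NETWORKS AND EVIDENCE

The state $x_t$ lies in a finite set. Beliefs have the form $q(x)\propto e^{\gamma\cdot f(x)}$, where $1,f_1,\dots,f_d$ are linearly independent. The factorized beliefs of Boyen and Koller (1998) are the main example. Let $M$ be the convex hull of the values of $f$, and let $R$ bound both its diameter and the norms of its points. The map $g$ from $\gamma$ to the mean of $f$ is a diffeomorphism onto the interior of $M$.

We consider potentials
$$\psi_t(x_{t-1},x_t)=\psi^0_t(x_{t-1},x_t)\,e^{\theta_t\cdot f(x_t)},\qquad t=1,\dots,T,$$
where $\psi_1^0$ depends only on $x_1$, and the observation enters through the vector $\theta_t$. We always assume the following.

**(A1)** The $\psi^0_t$ are positive, and $\max\psi^0_t/\min\psi^0_t\le\Lambda$ for $t\ge2$.

Expectation propagation keeps forward messages $\alpha_t$ and backward messages $\beta_t$, with $\beta_T=0$. It forms $\hat p_t\propto e^{\alpha_{t-1}\cdot f(x_{t-1})}\psi_t\,e^{\beta_t\cdot f(x_t)}$, omitting the first factor for $t=1$, and updates
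$$\alpha_t\leftarrow g^{-1}\big(\langle f(x_t)\rangle_{\hat p_t}\big)-\beta_t,\qquad \beta_{t-1}\leftarrow g^{-1}\big(\langle f(x_{t-1})\rangle_{\hat p_t}\big)-\alpha_{t-1}.\tag{1}$$
By *the iteration* we mean alternating forward and backward passes, started from $\beta=0$.

### 2.2 THE FREE ENERGY AS A COST OF PATHS

The free energy of Heskes and Zoeter (2002) is
$$\sum_{t=1}^T\langle\log(\hat p_t/\psi_t)\rangle_{\hat p_t}-\sum_{t=1}^{T-1}\langle\log q_t\rangle_{q_t},$$
where $\hat p_t$, $q_t$ and $\hat p_{t+1}$ must give $f(x_t)$ the same mean $\mu_t$.

For $a\in M$, let $q_a$ be the maximum entropy distribution with mean $a$, and put $\phi(a)=\langle\log q_a\rangle_{q_a}$. Let $G_t(a,b)$ be the minimum of $\langle\log(p/\psi^0_t)\rangle_p$ over two-slice distributions with means $a$ and $b$. Define $G_1(b)$ likewise with one slice. Set
$$h_1(a,b)=G_1(b),\qquad h_t(a,b)=G_t(a,b)-\phi(a)\quad(t\ge2).$$
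These functions are continuous, since $G_t$ and $\phi$ are finite closed convex functions on polytopes. Minimizing the free energy with the means held fixed leaves
$$F(\mu)=\sum_{t=1}^T\big[h_t(\mu_{t-1},\mu_t)-\theta_t\cdot\mu_t\big].\tag{2}$$
The interior stationary points of $F$ correspond to the fixed points of (1), with $\mu_t=g(\alpha_t+\beta_t)$.

Although the Hessian of $F$ is unbounded, the coupling between slices is bounded.

**Lemma 1.** *There is an $L>0$, depending only on $f$ and $\Lambda$, such that on $M\times M$*
$$|h_t(a,b')+h_t(a',b)-h_t(a,b)-h_t(a',b')|\le L\,|a-a'|\,|b-b'|.\tag{3}$$
*Moreover, every global minimum of $F$ is interior, and hence a fixed point of (1).*

Proof. We use the following theorem (Stewart, 1989; Todd, 1990). If $A$ has full row rank, then $DA^T(ADA^T)^{-1}$ is bounded uniformly over positive diagonal matrices $D$.

Let $p$ be a positive two-slice distribution, and let $\Sigma$ be its covariance matrix of $\bar f=(f(x),f(x'))$. For $w\in\mathbb R^{2d}$ put $S_w=w^T\Sigma^{-1}(\bar f-\langle\bar f\rangle_p)$. Take $A$ with columns $(1,\bar f)$ and $D=\operatorname{diag}p$. The vector $pS_w$ lies in the range of $DA^T$, and $A$ maps it to $(0,w)$. It therefore equals $DA^T(ADA^T)^{-1}(0,w)$, so that
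$$\langle|S_w|\rangle_p\le\chi|w|,\tag{4}$$
with $\chi$ depending only on $f$.

At an interior point, the minimizer defining $G_t(a,b)$ has the form $p\propto p_1(x)p_2(x')\psi_t^0(x,x')$ for probability vectors $p_1,p_2$. Thus $\Lambda^{-1}\le p/(p_1p_2)\le\Lambda$. The Hessian of $G_t$ is $\Sigma^{-1}$, so the mixed derivative in directions $w,w'\in\mathbb R^d$ is $\langle SS'\rangle_p$, where $S=S_{(w,0)}$ and $S'=S_{(0,w')}$.

Write $S=u(x)+v(x')$ and $S'=u'(x)+v'(x')$, with all four terms centered under $p$. As $S$ is uncorrelated with $f(x')$, and $S'$ with $f(x)$, we have $\langle Sv'\rangle_p=\langle uS'\rangle_p=0$. It follows that
$$\langle SS'\rangle_p=\langle vu'\rangle_p-\langle uv'\rangle_p.$$
Centering and (4) give
$$\langle|u|\rangle_{p_1}\le\Lambda\sum_{x,\tilde x}p_1(x)p_1(\tilde x)|u(x)-u(\tilde x)|\le2\Lambda\langle|S|\rangle_{p_1p_2}\le2\Lambda^2\chi|w|,$$
and similarly for $v,u',v'$. Using $p\le\Lambda p_1p_2$, we obtain $|\langle SS'\rangle_p|\le8\Lambda^5\chi^2|w||w'|$. Integration gives (3) in the interior, and continuity extends it to the boundary.

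For the last claim, replace $\psi^0_t$ by $(\psi^0_t)^s$. At $s=0$ we have $G_t=\phi(a)+\phi(b)$, and the derivative in $s$ is $-\langle\log\psi^0_t\rangle_p$. This derivative is Lipschitz in $(a,b)$ by (4), because the derivative of $p$ in direction $w$ is $pS_w$. The same applies to $G_1$. Hence $F-\sum_t\phi(\mu_t)$ is Lipschitz. Since $\phi$ has slope $-\infty$ from any boundary point into the interior, no minimum lies on the boundary. ∎

### 2.3 THE PROJECTED DYNAMICS

Suppose that $\psi_t^0=P(x_t|x_{t-1})$ for $t\ge2$. One prediction step followed by projection acts on means as
$$\Phi(a)=\sum_{x,x'}q_a(x)P(x'|x)f(x').$$
This map is continuous on $M$ and smooth on its interior, where it also takes its values. A fixed point $m$ is *attracting* if $\Phi'(m)$ has spectral radius below one.

**Theorem 1.** *Let $m$ be an attracting fixed point of $\Phi$, and take the prior $q_m$.*

*(a) If all $\theta_t=0$, the unique global minimum of $F$ is $\mu_t\equiv m$.*

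*(b) For every $\delta>0$ there is an $s>0$, independent of $T$, with the following property. If all $|\theta_t|\le s$, the iteration converges to a strict local minimum of $F$ with $|\mu_t-m|\le\delta$ for all $t$.*

Proof. (a) For interior $a$, the function $\log q_a$ is affine in $f$. Hence for $t\ge2$, $h_t(a,b)$ is the smallest value of $\mathrm{KL}(p\,\|\,q_aP)$ among distributions with means $a,b$. Also $h_1(a,b)=\mathrm{KL}(q_b\|q_m)$. With $\mu_0=m$, Pinsker's inequality and continuity give
$$h_t(\mu_{t-1},\mu_t)\ge2R^{-2}|\mu_t-\Phi(\mu_{t-1})|^2.\tag{5}$$
Both sides vanish when $\mu_t=\Phi(\mu_{t-1})$, which proves (a).

(b) Put $\alpha^*=g^{-1}(m)$, $\Gamma=g'(\alpha^*)$ and $A=\Phi'(m)$. When $\theta_t=\beta_t=0$, the updates (1) return $g^{-1}\Phi g(\alpha_{t-1})$ and $0$, for every $\alpha_{t-1}$. Moreover, $A\Gamma$ is the covariance of $f(x_t)$ with $f(x_{t-1})$ under $q_mP$. The map $(\alpha_{t-1},\beta_t)\mapsto(\alpha_t,\beta_{t-1})$ therefore fixes $(\alpha^*,0)$, with Jacobian
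$$\begin{pmatrix}\Gamma^{-1}A\Gamma&*\\0&A^T\end{pmatrix}.$$

Choose norms in which the two diagonal blocks contract, and take their maximum with a large weight on $\beta$. In this norm the Jacobian contracts. On any sufficiently small ball around $(\alpha^*,0)$, and for $s$ small in terms of its radius, the update maps the ball into itself with a Lipschitz constant $\varrho<1$.

Since $\alpha_1=\alpha^*+\theta_1$, the first forward pass puts all messages in the ball. Each subsequent sweep contracts by $\varrho$ in the maximum norm over slices. So the iteration converges, and its means are within $\delta$ of $m$ if the ball is small enough.

By (5), the Hessian form of $F$ at the constant path is at least $4R^{-2}\sum_t|v_t-Av_{t-1}|^2$, with $v_0=0$. Because $\sum_k\|A^k\|<\infty$, this is at least $c\sum_t|v_t|^2$ with $c>0$ independent of $T$. The Hessian is independent of $\theta$ and block tridiagonal with continuous blocks. It thus stays positive definite in a maximum-norm neighborhood whose radius does not depend on $T$. ∎

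With two attracting fixed points, the prior is remembered over any horizon.

### 2.4 EXAMPLE: MAJORITY WITH A RESET

This can happen however fast the exact chain mixes. Let $x\in\{-1,1\}^6$ consist of three votes and three reset bits. Take $f(x)=x$, so that beliefs are fully factorized.

The reset bits are drawn afresh at each time. With probability $1-\epsilon$ they copy one fair coin, and otherwise they are independent fair coins. Given the previous state, the new votes are independent of each other and of the new reset bits. Their mean is zero if the previous reset bits agree. Otherwise it is $14/15$ times the majority of the previous votes.

Agreement of the reset bits erases the past. Without evidence, the prior therefore changes the exact law of $x_t$ by at most $\epsilon^{t-2}$ in total variation.

After projection, however, the reset bits disagree with probability $3/4$. The map $\Phi$ sends $M$ into the line $(s,s,s,0,0,0)$, on which it acts as
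$$s\mapsto\tfrac7{20}(3s-s^3).\tag{6}$$
The fixed points are $0$, with slope $21/20$, and $\pm1/\sqrt7$, with slope $9/10$. All other eigenvalues of $\Phi'$ vanish. Hence there are two attractors for every $\epsilon>0$.

## 3 THE GLOBAL MINIMUM FORGETS

### 3.1 OPTIMAL PATHS

We return to general potentials and now let the evidence be random.

**(A2)** The $\theta_t$ are independent, with densities $\rho_t$. For some constants $\sigma,\lambda,B>0$, each $\rho_t$ is at least $\lambda$ times the uniform density on some ball of radius $\sigma$, and $\int|\rho_t(\theta+v)-\rho_t(\theta)|\,d\theta\le B|v|$ for all $v$.

It suffices that (A2) holds conditionally on the true hidden states, with fixed constants, since we can average our bounds afterwards. The hidden states need not follow the model. Observations that are an injective linear function of $f(x_t)$ plus nondegenerate Gaussian noise satisfy (A2).

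So do observations $y_t\in[-1,1]^6$ with density proportional to $e^{\sigma y_t\cdot x_t}$ in the example. There $\theta_t=\sigma y_t$, so for small $\sigma$ Theorem 1(b) shows that the iteration still never forgets.

To treat boundaries uniformly, put $h_t=0$ for $t\le0$ and $t>T$, and add independent dummy vectors $\theta_t$ satisfying (A2). For $s<u$ define
$$H_{s,u}(\mu)=\sum_{t=s+1}^uh_t(\mu_{t-1},\mu_t)-\sum_{t=s+1}^{u-1}\theta_t\cdot\mu_t.$$
A path is *optimal on $[s,u]$* if it minimizes $H_{s,u}$ among paths with the same endpoints. A global minimum of $F$, extended by maximizing $\theta_t\cdot\mu_t$ at dummy slices, is optimal on every interval.

Let $D_{t,n}$ be the largest distance at time $t$ between two paths that are optimal on $[t-n,t+n]$, with arbitrary endpoints. This bounds the effect on a global minimum of everything outside the window. In particular, changing the prior moves $\mu_t$ by at most $D_{t,t-1}$, and cutting the chain at $t+n$ moves it by at most $D_{t,n}$.

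**Theorem 2.** *Assume (A1) and (A2). There are $c,C>0$, depending only on $f,\Lambda,\sigma,\lambda,B$, such that the following hold.*

*(a) For all $t$, $n$ and integers $1\le k\le\sqrt n$,*
$$\Pr\big(D_{t,n}>Ce^{-cn/k}\big)\le Ce^{-ck},\qquad \mathbb E D_{t,n}\le Ce^{-c\sqrt n}.$$

*(b) Suppose that the chain is doubly infinite, $\psi_t^0$ does not depend on $t$, and $(\theta_t)$ is stationary and ergodic. Then $\limsup_n n^{-1}\log D_{0,n}\le-c$ almost surely.*

The proof occupies the rest of this section. Of the functions $h_t$ it uses only continuity and (3).

### 3.2 EXCHANGING TAILS

Call a pair $(t,t+1)$ a bond. By (3), exchanging the tails of two paths $\nu,\nu'$ at this bond changes their total cost by at most
$$L\,|\nu_t-\nu'_t|\,|\nu_{t+1}-\nu'_{t+1}|.\tag{7}$$
Let $V_{s,u}(a,b)$ be the optimal cost with endpoints $a,b$. We measure the interaction between the two ends by
$$\Delta_{s,u}=\max_{a,a',b,b'}\big[V_{s,u}(a,b')+V_{s,u}(a',b)-V_{s,u}(a,b)-V_{s,u}(a',b')\big].$$

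We will use two properties. First, if every pair of optimal paths has a bond where (7) is at most $\eta$, then $\Delta_{s,u}\le\eta$. In particular, $\Delta_{s,u}\le LR^2$.

Second, $\Delta_{s,u}\le\Delta_{s',u'}$ whenever $[s',u']\subseteq[s,u]$. To see this, take optimal paths for $(a,b)$ and $(a',b')$, and reconnect them crosswise by optimal paths on $[s',u']$.

### 3.3 STIFF BLOCKS

Put
$$\kappa=\frac{\sigma}{2R},\qquad \ell=1+\lceil8L/\kappa\rceil,\qquad \pi=(2^{-d}\lambda)^\ell.$$
A *block* is a set $I$ of $\ell$ consecutive times strictly between $s$ and $u$. An optimal path $\mu$ is *stiff on $I$* if every path $\nu$ with the same endpoints satisfies
$$H_{s,u}(\nu)\ge H_{s,u}(\mu)+\frac\kappa2\sum_{t\in I}|\nu_t-\mu_t|^2.\tag{8}$$

**Lemma 2.** *If some optimal path is stiff on each of $N$ disjoint blocks, then $\Delta_{s,u}\le4LR^2\,2^{-N/2}$.*

Proof. We may assume $N\ge1$. Let $\mu$ be the path, put $k=\lfloor(N-1)/2\rfloor$, and list $2k+1$ of the blocks in order as $I_{-k},\dots,I_k$. Let $J_i$ be the smallest interval containing $I_{-i}$ and $I_i$.

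Let $\nu$ be optimal with arbitrary endpoints, and put $r_t=|\nu_t-\mu_t|$. As in Khanin and Zhang (2017), we track an excess cost. For an interval $J$ strictly inside $[s,u]$, let $X(J)$ be the least value of $H_{s,u}(\omega)-H_{s,u}(\mu)$ over paths $\omega$ that have the endpoints of $\mu$ and agree with $\nu$ on $J$. Then $X$ increases with $J$.

Exchange the parts of $\mu$ and $\nu$ on $[i,j]$. The cost of $\nu$ cannot decrease, so (7) gives
$$X([i,j])\le L(r_{i-1}r_i+r_jr_{j+1}).\tag{9}$$
In particular, $X(J_k)\le2LR^2$.

By (8), the sum of $r_t^2$ over either of $I_{\pm i}$ is at most $2X(J_i)/\kappa$. Each of these blocks thus contains a bond with
$$r_tr_{t+1}\le\frac{2X(J_i)}{\kappa(\ell-1)}\le\frac{X(J_i)}{4L}.$$
For $i\ge1$, the interval between the two bonds contains $J_{i-1}$. Hence (9) yields $X(J_{i-1})\le X(J_i)/2$. Iterating and applying (8) once more,
$$\sum_{t\in I_0}r_t^2\le4LR^22^{-k}/\kappa.$$

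For any two optimal paths we then have $\sum_{I_0}|\nu_t-\nu'_t|^2\le16LR^22^{-k}/\kappa$. At the best bond of $I_0$, (7) is at most $2LR^22^{-k}$. Finally, $k\ge N/2-1$. ∎

Stiffness has positive probability, whatever happens outside the block. The proof is a contact set argument of the kind used for the Alexandrov-Bakelman-Pucci estimate.

**Lemma 3.** *Fix the endpoints, a block $I$, and all $\theta_t$ with $t\notin I$. With conditional probability at least $\pi$, every optimal path with these endpoints is stiff on $I$.*

Proof. Write the least cost of a path taking values $z\in M^\ell$ on $I$ as $U(z)-\theta_I\cdot z$. The function $U$ is continuous and does not depend on $\theta_I$.

Let $\Xi$ be the product over $I$ of the balls in (A2), with their radii halved. For $\xi\in\Xi$, let $z$ be any minimizer of $U(z)-\frac\kappa2|z|^2-\xi\cdot z$, and set $\theta_I=\xi+\kappa z$. Completing the square shows that for all $z'$,
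$$U(z')-\theta_I\cdot z'\ge U(z)-\theta_I\cdot z+\tfrac\kappa2|z'-z|^2.$$
For this $\theta_I$, every optimal path equals $z$ on $I$ and is stiff there.

The vectors $\theta_I$ obtained in this way form a compact set $\Theta$. Since $\kappa R=\sigma/2$, it lies in the product of the full balls. For two pairs $(\xi,z)$ and $(\xi',z')$, minimality gives $(\xi-\xi')\cdot(z-z')\ge0$, and hence $|\theta_I-\theta'_I|\ge|\xi-\xi'|$. Thus $\theta_I\mapsto\xi$ is a well-defined 1-Lipschitz map of $\Theta$ onto $\Xi$. It follows that $\operatorname{vol}\Theta\ge\operatorname{vol}\Xi$, and (A2) gives $\Pr(\Theta)\ge\pi$. ∎

### 3.4 BREAKING TIES

A weak interaction can still move a minimum far if two paths are nearly tied. The noise at a single slice makes this unlikely, as in the isolation lemma of Mulmuley et al. (1987).

**Lemma 4.** *Let $\eta=\Delta_{t-n,t}+\Delta_{t,t+n}$, which does not depend on $\theta_t$. Conditionally on all other evidence, $\mathbb E D_{t,n}\le d\sqrt{8RB\eta}$.*

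Proof. Fix endpoints $a,b$, and put
$$U(z)=V_{t-n,t}(a,z)+V_{t,t+n}(z,b),\qquad\Psi(\theta)=\max_{z\in M}\,[\theta\cdot z-U(z)].$$
Changing the endpoints changes $U$ by a function whose oscillation is at most $\eta$. So the value at time $t$ of any optimal path attains $\Psi(\theta_t)$ to within $\eta$. For two such values $z,z'$, a coordinate vector $e$, and $v>0$, this implies
$$v\,e\cdot(z-z')\le\Psi(\theta_t+ve)+\Psi(\theta_t-ve)-2\Psi(\theta_t)+2\eta.$$
The function $Y(\theta)=\Psi(\theta)-\Psi(\theta-ve)$ is bounded in absolute value by $Rv$. The second difference above is $Y(\theta_t+ve)-Y(\theta_t)$, so by (A2) its expectation is at most $RBv^2$. Summing over coordinates gives $\mathbb ED_{t,n}\le d(RBv+2\eta/v)$. Now optimize over $v$. ∎

Proof of Theorem 2. (a) Consider an interval with $K$ disjoint blocks and fixed endpoints. Let $N$ count the blocks on which all optimal paths are stiff. Lemma 3 gives $\mathbb EN\ge\pi K$. Since $N\le K$, we have $N\ge\pi K/2$ with probability at least $\pi/2$. This step needs no independence between blocks.

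Each half of $[t-n,t+n]$ contains $k$ intervals with disjoint interiors, each holding $K\ge n/(k\ell)-2$ blocks. Their values of $\Delta$ are independent. By Lemma 2 and the monotonicity of $\Delta$,
$$\Pr(\eta>\eta_0)\le2(1-\pi/2)^k,\qquad\text{where }\eta_0=8LR^22^{-\pi K/4}.$$
Lemma 4 and Markov's inequality give
$$\Pr\big(D_{t,n}>\eta_0^{1/4},\ \eta\le\eta_0\big)\le d\sqrt{8RB}\,\eta_0^{1/4}.$$
Since $n/k\ge k$, the first bound follows. For the second, take $k=\lfloor\sqrt n\rfloor$ and use $D_{t,n}\le R$.

(b) The quantity $D_{t,n}$ decreases with $n$, so by (a) it tends to zero almost surely for every $t$. Optimal paths on $[-n,n]$ with fixed endpoints therefore converge at each time. The limit $\mu^*$ is the unique path that is optimal on all intervals, and thus it shifts with the evidence.

Fix a block $I$. By Lemma 3 and the reverse Fatou lemma, with probability at least $\pi$ the paths on $[-n,n]$ are stiff on $I$ for infinitely many $n$. On this event, apply (8) to modifications on a fixed finite set of times and pass to the limit. This shows that $\mu^*$ is stiff on $I$ in every surrounding interval.

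By the ergodic theorem, each of $[-n,0]$ and $[0,n]$ contains at least $(\pi/\ell-o(1))n$ disjoint blocks with this property. Lemma 2 gives $\eta\le2^{-(\pi/(2\ell)-o(1))n}$. By Lemma 4, Markov's inequality and the Borel-Cantelli lemma, $D_{0,n}\le n^2\sqrt\eta$ for all large $n$. This proves (b) with $c=\pi\log2/(4\ell)$. ∎

## 4 WEAK OBSERVATIONS

### 4.1 THREE TIME SCALES

Theorems 1 and 2 together suggest a memory that diverges as the observations fade. To determine how, take the homogeneous network of Section 2.3, with $|f(x)|$ constant, as it is for bits coded by $\pm1$. Let
$$y_t=\sigma f(x_t)+\xi_t,$$
where the $\xi_t$ are independent standard Gaussian vectors, independent of the hidden states. Then $\theta_t=\sigma y_t$. Given the hidden states, (A2) holds with $B=1/\sigma$ and with $\lambda$ depending only on $d$.

The constants of Section 3 bound the memory of the global minimum by $\exp(O(1/\sigma))$ for every such network. The true order can be found when the projected dynamics is hyperbolic and gradient-like.

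**(A3)** The map $\Phi$ has finitely many fixed points, and at none of them does $\Phi'$ have an eigenvalue of modulus one. There is a continuous $W$ on $M$ with $W(\Phi(a))<W(a)$ whenever $\Phi(a)\ne a$.

The example satisfies (A3). The map (6) is strictly increasing on $[-1,1]$, so $W_0(s)=\int_0^s[r-\frac7{20}(3r-r^3)]\,dr$ decreases strictly along its nonconstant orbits. For $W(a)$, take $W_0$ at the coordinate of $\Phi(a)$, plus the distance from $a$ to the line.

**Theorem 3.** *In this setting assume (A3), and let $m\ne m'$ be attracting fixed points. Run inference on the same data with the priors $q_m$ and $q_{m'}$, and let $\delta_T$ be the distance between the two resulting means of $f(x_T)$. There are $c,C,\sigma_0>0$, depending only on $P$ and $f$, such that the following hold for $0<\sigma\le\sigma_0$.*

*(a) For exact inference, $\delta_T\le Ce^{-cT}$.*

*(b) For the global minimum of the free energy,*
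$$\mathbb E\delta_T\ge\tfrac12|m-m'|\quad\text{if }T\le c\sigma^{-2},\qquad\mathbb E\delta_T\le Ce^{-c\sigma^2T}+C\sqrt\sigma\quad\text{for all }T.$$

*(c) With probability at least $1-CTe^{-c/\sigma^2}$, both runs of the iteration converge to strict local minima, and $\delta_T\ge\frac12|m-m'|$.*

Thus, for any fixed small tolerance, the global minimum needs order $\sigma^{-2}$ steps to forget as $\sigma\to0$. The term $\sqrt\sigma$ is not a true floor, because $\mathbb E\delta_T\to0$ by Theorem 2.

Part (a) is classical: the two exact filters differ by at most $(1-\min P/\max P)^{T-1}$ in total variation (Cappé et al., 2005, Section 4.3). Part (c) follows from Theorem 1(b) with $\delta=|m-m'|/4$ and a union bound, since $\Pr(|\theta_t|>s)\le Ce^{-c/\sigma^2}$. It remains to prove (b).

### 4.2 PATHS OF LOW COST

Label each point $\mu_t$ of a path by a nearest fixed point $m(t)$. Call $\mu_t-\Phi(\mu_{t-1})$ the error of step $t$. Write $S=\sum_th_t(\mu_{t-1},\mu_t)$, with the convention of (5) if the first slice is included. By (5), the squared errors sum to at most $R^2S/2$.

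**Lemma 5.** *There is a $C_0$ such that every path, of any length and with $N$ changes of label, satisfies*
$$1+N+\sum_t|\mu_t-m(t)|^2\le C_0(1+S).$$

Proof. Near a fixed point $m$, the deviations $v_t=\mu_t-m$ obey $v_t=\Phi'(m)v_{t-1}+w_t$, where $w_t$ is the error plus $O(|v_{t-1}|^2)$. Solve this forward on the stable subspace and backward on the unstable subspace. On a stretch from $s$ to $u$, this gives
$$\sum|v_t|^2\le C\Big(|v_s|^2+|v_u|^2+\sum|w_t|^2\Big).$$
Choose disjoint open balls of equal radius around the fixed points, small enough that the nonlinear terms can be absorbed on the left. On any stretch within one ball, $\sum|v_t|^2$ is then at most a constant times one plus the cost of that stretch.

Call a step *quiet* if both its ends lie in the same ball. The other steps cut the path into single points and stretches of the kind just treated, and labels change only at such steps. It therefore suffices to show that at most $C(1+S)$ steps are not quiet.

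By compactness and (A3), there are $\epsilon,\omega>0$ such that a nonquiet step with error at most $\epsilon$ lowers $W$ by at least $2\omega$. Let $J$ be the number of fixed points. Around each choose a smaller open ball on which $W$ oscillates by at most $\omega/(2J)$. Decrease $\epsilon$ so that a step with error at most $\epsilon$ raises $W$ by at most $\omega/(2J)$, and does not raise it at all if it starts outside the smaller balls.

Along a stretch with all errors at most $\epsilon$, the net rise of $W$ is at most $\omega$. Indeed, follow the stretch, and on reaching a smaller ball skip to the last visit to that ball. This happens at most $J$ times, and each skip together with the next step contributes at most $\omega/J$.

Apply this bound between successive nonquiet steps. It shows that a stretch with errors at most $\epsilon$ has at most $1+(\max W-\min W)/\omega$ nonquiet steps. Only $O(S)$ steps have error above $\epsilon$, which completes the count. ∎

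For a sequence of vectors $\zeta_t$, let $|\zeta|_2=(\sum_t|\zeta_t|^2)^{1/2}$, and let $|\zeta|_*$ be the largest norm of its sum over an interval. Split $\mu_t-m$ at $m(t)$, and sum the second part over stretches of constant label. For any fixed point $m$, Lemma 5 gives
$$\sum_t\zeta_t\cdot(\mu_t-m)\le|\zeta|_2\sqrt{C_0(1+S)}+RC_0(1+S)\,|\zeta|_*.\tag{10}$$

Proof of Theorem 3(b). We condition on the hidden states.

*Lower bound.* Compare a global minimum for the prior $q_m$ with the constant path $m$. By (10),
$$S\le\sum_t\theta_t\cdot(\mu_t-m)\le C\,(|\theta|_2+|\theta|_*)(1+S).$$
Doob's inequality gives $\mathbb E(|\theta|_2+|\theta|_*)\le C(\sigma\sqrt T+\sigma^2T)$. Hence for $T\le c\sigma^{-2}$ with $c$ small enough, $S$ is below any prescribed constant with probability at least $3/4$, for both priors at once.

All errors are then small. Near $m$, the map $\Phi$ contracts in a suitable norm, so the path stays within $|m-m'|/6$ of $m$. The same holds for $m'$. Thus $\mathbb E\delta_T\ge\frac34\cdot\frac23|m-m'|$.

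*Upper bound.* Choose a unit vector $e$ for which one fixed point $m^*$ maximizes $e\cdot m$ among all fixed points, with a gap $\tau>0$. Consider an interval in $[1,T]$ with $n_0=\lceil\sigma^{-2}\rceil$ bonds. At its interior times write $\theta_t=b\sigma^2e+\zeta_t$, where the constant $b$ is chosen below. Let $\mathcal G$ be the event
$$|\zeta|_2^2\le2d,\qquad|\zeta|_*\le\frac1{4RC_0}.$$

If the $\zeta_t$ were centered, their partial sums would be samples of a Brownian motion on $[0,1]$. The second condition would then have probability bounded below uniformly in $\sigma$, and the first would have probability tending to one as $\sigma\to0$. So $\mathcal G$ would have probability at least some $\pi_0>0$ for small $\sigma$.

The actual means of $\zeta_t/\sigma$ have squared norms summing to at most $(R+b)^2$. Applying Cauchy-Schwarz to the Gaussian likelihood ratio yields
$$\Pr(\mathcal G)\ge\pi_0^2\,e^{-(R+b)^2},\tag{11}$$
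a bound that does not depend on $\sigma$.

On $\mathcal G$, compare an optimal path with the path that has the same endpoints and equals $m^*$ in between. Let $n'$ count the interior times whose label is not $m^*$. By (10) and Lemma 5,
$$S\le2\max h+(\sqrt{2d}+b\sigma)\sqrt{C_0(1+S)}+\tfrac14(1+S)-b\sigma^2\tau n',$$
where $h$ denotes the common function $h_t$, $t\ge2$. For $\sigma\le1/b$, this implies $S+b\sigma^2\tau n'\le C_1$ with $C_1$ independent of $b$. Choose $b=10C_1/\tau$, so that $n'\le n_0/10$.

For small $\sigma$, any two optimal paths now have at least $n_0/2$ bonds at which all four labels equal $m^*$. By Lemma 5, the quantities (7) sum to $O(1)$ over these bonds. Hence $\Delta\le C\sigma^2$ on $\mathcal G$.

By (11), independence of disjoint intervals, and the monotonicity of $\Delta$, we have $\Delta_{1,T}\le C\sigma^2$ except with probability $Ce^{-c\sigma^2T}$. To the right of $T$ we have $\Delta=0$. Since $\delta_T\le D_{T,T-1}$, Lemma 4 with $B=1/\sigma$ gives the claim. ∎

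## 5 DISCUSSION AND CONCLUSIONS

Projection can create a memory that the network itself does not have. Noisy evidence removes it from the global minimum of the free energy, without any contraction or convexity. Fixed-lag smoothing and a convenient choice of prior are thereby justified for that minimum.

The same cannot be said for the output of the iteration. In the setting of Theorem 3, when $\sigma^{-2}\ll T\ll e^{c/\sigma^2}$, both runs converge without damping with high probability. Yet they disagree, while the two global minima nearly coincide. At least one run has therefore missed the global minimum, and its convergence gives no warning. A guarantee of convergence to a local minimum, such as the double-loop algorithm provides, does not exclude this. Forgetting should also be distinguished from accuracy: we have not bounded the distance to the exact beliefs.

Some richness of the evidence is necessary. If an independent, unobserved copy of the example is attached to any network, the free energy splits into a sum, and Theorem 1(a) applies to the unobserved part.

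Three questions remain open. We do not know whether the bound $e^{-c\sqrt n}$ on the expectation in Theorem 2 can be improved to $e^{-cn}$. We also do not know whether the memory of the global minimum is polynomial in $1/\sigma$ without (A3). Finally, our results do not cover switching linear dynamical systems, where the moments are unbounded and the observations generally excite only some of the sufficient statistics.
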